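# On optimal block corrections and the cost of computing invariant subspaces by domain decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Substructuring methods approximate an invariant subspace of a symmetric matrix by correcting eigenvectors of subdomains. This paper determines how many vectors of a subdomain must take part in the correction. The target is the subspace associated with all eigenvalues below a given threshold. The shifted matrix is scaled to have norm at most one, and the error is measured by the trace. For a subdomain with $p$ interface variables, an error $p\delta$ can always be reached with $(1+o(1))\,p\log^2(1/\delta)/(2\pi^2)$ vectors as $\delta\to0$. In the worst case the constant $1/(2\pi^2)$ cannot be lowered. The vectors are computed from the subdomain alone, and the bound involves neither the dimension of the subspace nor any spectral gap.

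Applied recursively, the correction gives an orthonormal basis, in factored form, within a polylogarithmic factor of the operation count of nested dissection. For any symmetric matrix of order $n$ with a planar graph, a trace error $\varepsilon$ costs $O(n^{3/2})$ operations and the basis is described by $O(n)$ plane rotations, up to powers of $\log(n/\varepsilon)$. This holds even when the subspace has dimension $n/2$. For the $N$ lowest modes of a finite difference diffusion operator of bounded contrast on a square, a randomized variant costs $O(n+N^{3/2})$, up to the same kind of factor.

## 1 Introduction

Many applications, electronic structure among them, require the invariant subspace of a sparse symmetric matrix $A$ of order $n$ associated with all eigenvalues below a threshold $\sigma$. Its dimension $N$ may be a fixed fraction of $n$. Component Mode Synthesis (CMS) [4] and Automated Multi-Level Substructuring (AMLS) [2] assemble an approximation from eigenvectors of subdomains. Philippe and Saad [16] interpreted this construction as a block Newton correction, and asked which subspace should be added to the subdomain eigenvectors. They also pointed to the attraction of AMLS, which is that one factorization yields many modes, and to its weakness, which is the limited accuracy of a single pass.

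Later work has clarified the accuracy. The a priori bound of Elssel and Voss [6] for AMLS decays algebraically with the cut-off frequency. Resolvent sampling and rational filtering converge much faster [10, 11]. All these methods, however, carry the wanted modes along to a final projected problem of order at least $N$. Multilevel eigensolvers for elliptic operators [15, 23] also have a cost that grows at least like $nN$ when they deliver the eigenvectors.

Two other approaches avoid explicit eigenvectors. Pole expansion with selected inversion [13] gives entries of the spectral projector at about the cost of nested dissection, but it does not give a basis. Structured divide-and-conquer methods [19, 21] do give factored orthonormal bases, in about $nr^2$ operations for off-diagonal rank $r$. This is $n^2$ on a planar mesh and $n^{7/3}$ on a cubic one. The extraction of a basis from the projector is identified in [19] as a major difficulty.

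The first goal of this paper is to find the smallest possible correction. We divide the space of a subdomain into vectors that are *accepted* into the final basis, vectors that are *rejected*, and *active* vectors that remain coupled to the rest of the matrix. Theorems 2.1 and 2.2 show that, for $p$ interface variables and a normalized trace error $p\delta$, the worst-case number of active vectors is

$$p\left(\frac{\log^2(1/\delta)}{2\pi^2}+O\big(\log^{3/2}(1/\delta)\big)\right).\tag{1}$$

The second goal is to show that one pass of substructuring can deliver a subspace of any dimension to any accuracy. Accepted vectors leave the computation at once, so no large projected problem arises, and the errors of successive steps add exactly. The result is Theorem 3.1. For planar graphs it gives what appears to be the first subquadratic algorithm for an orthonormal basis of such a subspace of arbitrary dimension. Individual eigenvectors are not computed.

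Several ingredients have precedents. Fishman and White [7] remove nearly filled and nearly empty modes from a given projector. Bravyi and Gosset [3] use Zolotarev approximation to show that only polylogarithmically many modes matter in an impurity model. Franco-Rubio and Cirac [8] obtain lower bounds for related low-rank approximations from the hopping chain, which is also our extremal example. Logarithmic spectral bands go back to Wilson [22], and the singular value estimate for Sylvester equations is that of [1]. The contributions here are the sharp law (1), a rule that attains it without knowing the matrix outside the subdomain, and the resulting algorithm.

Throughout, $\|\cdot\|$ is the 2-norm, logarithms are natural, and $\tilde O$ hides powers of $\log(n/\varepsilon)$. Except in Section 3.3, arithmetic is exact and a dense symmetric eigendecomposition of order $m$ counts as $O(m^3)$ operations.

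## 2 Block correction

This section treats a single subdomain. We work with $H=(A-\sigma I)/\beta$, where $\beta>0$ is chosen so that $\|H\|\le1$. The target is then the negative invariant subspace of $H$.

### 2.1 The defect of a subspace

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H$. Denote by $e(H)$ the sum of the negative ones and by $P$ their spectral projector. Then

$$e(H)=\operatorname{tr}(HP)=\min\{\operatorname{tr}(H\Pi):\ 0\preceq\Pi\preceq I\}.\tag{2}$$

The trace error, or *defect*, of an orthonormal system $U\in\mathbb R^{n\times N}$ is

$$\operatorname{def}_H(U)=\operatorname{tr}(U^THU)-e(H)\ \ge 0 .$$

It controls the usual measures of quality.

**Lemma 2.1** *Let $\Pi=UU^T$, let $\eta=\operatorname{def}_H(U)$, and let $\theta_1\le\dots\le\theta_N$ be the eigenvalues of $U^THU$. Then*

$$\eta=\operatorname{tr}\big(|H|(\Pi-P)^2\big),\tag{3}$$

$$\eta=\sum_{i\le N}|\theta_i-\lambda_i|+\sum_{i\le N}\max(\lambda_i,0)+\sum_{i>N}\max(-\lambda_i,0),\tag{4}$$

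$$\|HU-U(U^THU)\|_F^2\le2\eta .\tag{5}$$

**Proof.** Since $|H|(I-2P)=H$ and $|H|P=-HP$, expanding the square gives (3). Relation (4) follows from $\theta_i\ge\lambda_i$. The left side of (5) equals $\frac12\|H\Pi-\Pi H\|_F^2$. As $P$ commutes with $H$, this is at most $2\|H(\Pi-P)\|_F^2\le2\eta$. ■

By (4), no eigenvalue below $-\eta$ is missed. If $H$ has no eigenvalue in $(-\gamma,\gamma)$, then (3) also gives $\|\Pi-P\|_F^2\le\eta/\gamma$.

### 2.2 Splitting a subdomain

Partition the matrix as

$$H=\begin{pmatrix}B&E\\E^T&C\end{pmatrix},\tag{6}$$

where $B$ corresponds to the subdomain and $C$ to all other variables. We assume that the nonzero entries of $E$ lie in $p$ columns, which form the matrix $E_0$. Vectors of the subdomain are extended by zero when necessary.

A *splitting* is an orthogonal matrix $[X_-,Y,X_+]$ of the same order as $B$. The columns of $X_-$ are accepted, those of $Y$ are active, and those of $X_+$ are rejected. Accepted and rejected vectors are both called *frozen*. The reduced matrix and the *loss* are

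$$\hat H=\begin{pmatrix}Y^TBY&Y^TE\\E^TY&C\end{pmatrix},\qquad \ell=\operatorname{tr}(X_-^TBX_-)+e(\hat H)-e(H).$$

Note that $\|\hat H\|\le1$. An orthonormal system $\hat U$ for the reduced problem gives the system $U=[X_-,\ \operatorname{diag}(Y,I)\hat U]$ for the original one, and

$$\operatorname{def}_H(U)=\ell+\operatorname{def}_{\hat H}(\hat U).\tag{7}$$

Thus the losses of successive splittings add.

### 2.3 The correction vectors

The Newton correction in [16, eq. (46)] consists of vectors $(B-\mu I)^{-1}Ez$, restricted to the unwanted modes of $B$, where $\mu$ is a wanted eigenvalue of $B$. We use vectors of this form with three changes. The shifts are fixed in advance. The wanted modes receive the same treatment as the unwanted ones, with shifts of the opposite sign. Finally, modes close to the threshold get fewer shifts, because errors in them cost less.

Fix an integer $s\ge4$ and put $b_j=e^{-js}$. Divide $[-1,1]$ into the *bands*

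$$[-b_j,-b_{j+1}),\quad(b_{j+1},b_j]\qquad(0\le j<s),$$

and the two *central bands* $[-b_s,0)$ and $[0,b_s]$, which have index $j=s$.

We need Zolotarev's bound, in the form given in [1]. For two disjoint real intervals with cross-ratio $\gamma>1$ and for each $k\ge1$, there is a rational function $R$ of degree $k$, with its zeros in the first interval and its poles in the second, such that

$$\max_{\rm first}|R|\cdot\max_{\rm second}|1/R|\le4\exp\big(-\pi^2k/\log(16\gamma)\big).$$

The zeros and poles are given explicitly by elliptic functions. For $[-b_j,-b_{j+1}]$ and $[0,1]$ the cross-ratio is $b_j(1+b_{j+1})/(b_{j+1}(1+b_j))\le e^s$. The right side is then at most

$$\zeta_k=4\exp\big(-\pi^2k/(s+3)\big).$$

We choose

$$k_j=\left\lceil\frac{s(s+3)(s-j)}{2\pi^2}\right\rceil,\qquad\text{so that}\qquad b_j\zeta_{k_j}^2\le16e^{-s^2}.\tag{8}$$

The shifts of the $j$th negative band are the $k_j$ poles of $R$. Those of the $j$th positive band are their negatives. The central bands have no shifts.

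A *cell* is a set $V$ of orthonormal eigenvectors of $B$, with $BV=VD$, whose eigenvalues lie in one band. If that band has shifts $\mu_1,\dots,\mu_k$, the correction matrix of the cell is

$$K=[K_0,\dots,K_k],\qquad K_0=F=V^TE_0,\qquad K_i=(D-\mu_iI)^{-1}K_{i-1}.\tag{9}$$

ALGORITHM **2.1** *Block correction of a subdomain*

0. *Diagonalize $B$ and form one cell for each band.*
1. *For each cell $V$ Do:*
2. *Form $K$ by (9) and compute the square orthogonal factor $G$ of its QR factorization.*
3. *Write $G=[G_1,G_2]$, where $G_1$ has the first $(k+1)p$ columns, or all of them if there are fewer.*
4. *Make $VG_1$ active. Accept $VG_2$ if the band is negative and reject it otherwise.*
5. *EndDo*

The algorithm makes no rank decisions and does not use $C$. We state the error estimate for general cells, as this will be needed in Section 3.2.

**Lemma 2.2** *Divide an orthonormal eigenbasis of $B$ into cells. In each cell take any orthogonal $[G_1,G_2]$ with $G_2^TK=0$, and apply Line 4. If there are $\nu$ noncentral cells, and the central cells have $r_0$ active vectors in all, then*

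$$\ell\le\big(48(s+4)\,p\,\nu+r_0\big)e^{-s^2}.$$

**Proof.** First freeze only the vectors of the central cells. Since $G_2^TF=0$, they are coupled to the other vectors only through the blocks $G_2^TDG_1$. In the new basis, therefore,

$$H=\operatorname{diag}(X_-^TBX_-,\ \hat H,\ X_+^TBX_+)+\Delta,$$

where $\Delta$ has norm at most $e^{-s^2}$ and at most $r_0$ negative eigenvalues. The first diagonal block is negative definite and the last is positive semidefinite. By (2), $e$ is superadditive, so this step loses at most $r_0e^{-s^2}$. The other cells are unchanged in $\hat H$. Since losses add, we may now assume that only noncentral vectors are frozen.

Put $\Xi_\pm=X_\pm X_\pm^T$ and $\Xi=\Xi_-+\Xi_+$. The compression of $P$ is admissible in (2) for $\hat H$. Hence

$$\begin{aligned}\ell&\le\operatorname{tr}(H\Xi_-)+\operatorname{tr}\big(H(I-\Xi)P(I-\Xi)\big)-\operatorname{tr}(HP)\\&=\operatorname{tr}(H\Xi_-)-2\operatorname{tr}(HP\Xi)+\operatorname{tr}(\Xi H\Xi P).\end{aligned}$$

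Different cells are $H$-orthogonal. With $P'=I-P$, the last expression is therefore

$$2\operatorname{tr}(|H|P'\Xi_-)-\operatorname{tr}(\Xi_-H\Xi_-P')+2\operatorname{tr}(|H|P\Xi_+)+\operatorname{tr}(\Xi_+H\Xi_+P).$$

The frozen vectors $X=VG_2$ of a cell of index $j$ satisfy $\|X^THX\|\le b_j$. It follows that

$$\ell\le\sum_{\rm cells}\ \sum_{(\lambda,u)}(2|\lambda|+b_j)\,\|X^Tu\|^2 .\tag{10}$$

The inner sum runs over orthonormal eigenpairs of $H$, with $\lambda\ge0$ for a negative cell and $\lambda<0$ for a positive one.

Consider a negative cell, the other case being symmetric. Let $R=g/q$ be its Zolotarev function, with $g$ and $q$ monic of degree $k=k_j$. The range of $K$ contains that of $\varphi(D)q(D)^{-1}F$ for every polynomial $\varphi$ of degree at most $k$. Put $m=V^Tu$ and $c=q(\lambda)/g(\lambda)$. The first block row of $Hu=\lambda u$ gives $(D-\lambda I)m=-Fy$, where $y$ consists of $p$ entries of $u$. Since $q-cg$ vanishes at $\lambda$, the vectors

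$$m-cR(D)m\qquad\text{and}\qquad R(D)(D-\lambda I)m\tag{11}$$

both belong to the range of $K$. Multiplying them by $G_2^T$ yields

$$X^Tu=c\,G_2^TR(D)m,\qquad\lambda X^Tu=c\,G_2^TR(D)Dm .\tag{12}$$

Thus $\|X^Tu\|\le\zeta_k\|m\|$ and $\lambda\|X^Tu\|\le b_j\zeta_k\|m\|$. By (8),

$$(2\lambda+b_j)\|X^Tu\|^2\le3b_j\zeta_k^2\|m\|^2\le48e^{-s^2}\|m\|^2.\tag{13}$$

It remains to sum $\|m\|^2$. Let $M$ have the vectors $m$ as columns, so that $\|M\|\le1$. Use now the Zolotarev function of an arbitrary degree $k\ge1$. The polynomial $(q(z)-cg(z))/(z-\lambda)$ has degree less than $k$, so all the vectors $m-cR(D)m$ lie in one space of dimension at most $kp$. The $(kp+1)$st singular value of $M$ is therefore at most $\zeta_k$, and

$$\|M\|_F^2\le p\Big(1+\sum_{k\ge1}\zeta_k^2\Big)\le p\Big(1+\frac{16(s+3)}{2\pi^2}\Big)\le p(s+4).$$

Together with (10) and (13), this proves the lemma. ■

**Theorem 2.1** *For every matrix (6) with $\|H\|\le1$, Algorithm 2.1 leaves at most $\kappa p$ active vectors and has loss $\ell$, where*

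$$\kappa=\frac{s^2(s+1)(s+3)}{2\pi^2}+4s+2,\qquad\ell\le200\,p\,s^2e^{-s^2}.$$

*In particular, as $L=\log(1/\delta)\to\infty$, a loss of at most $p\delta$ is obtained with at most $p\big(L^2/(2\pi^2)+O(L^{3/2})\big)$ active vectors. The implied constant is absolute.*

**Proof.** There are at most $2p\sum_{j=0}^s(k_j+1)\le\kappa p$ active vectors. Lemma 2.2 applies with $\nu\le2s$ and $r_0\le2p$, and $96s(s+4)+2\le200s^2$ for $s\ge4$. The smallest $s\ge 4$ with $200s^2e^{-s^2}\le\delta$ is $\sqrt L+O(1)$. ■

### 2.4 Optimality

A splitting with $r$ active vectors, followed by an exact solution of the reduced problem, gives a projector $\Pi=UU^T$ whose off-diagonal block $\Pi_{12}$ in the partition (6) has rank at most $r$. We now bound the defect of every subspace with this property. The bound therefore also covers methods that know all of $H$.

**Theorem 2.2** *There is an absolute constant $c>0$ with the following property. For every $p\ge1$ and every sufficiently large $k$, there is a matrix (6) with $\|H\|\le1$ for which*

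$$\operatorname{rank}\Pi_{12}\le(2k-1)p\quad\Longrightarrow\quad\operatorname{def}_H(U)\ge c\,p\,k^{-9}e^{-2\pi\sqrt k}.$$

*Consequently, a loss of at most $p\delta$ requires at least $p\big(L^2/(2\pi^2)-O(L\log L)\big)$ active vectors in the worst case.*

**Proof.** Let $T$ be tridiagonal of order $2h$, with zero diagonal and off-diagonal entries $-1/2$. Let $H$ be the direct sum of $p$ copies of $T$. The subdomain consists of the left half of each path. With $\theta=\pi/(2h+1)$, the eigenvalues of $T$ are $-\cos j\theta$, and its eigenvectors have entries $\sqrt{2/(2h+1)}\,\sin ij\theta$. Write $\eta=\operatorname{def}_H(U)$ and $\Delta=\Pi-P$. All implied constants below are absolute.

*Step 1: blocks of $\Delta$ are small.* Let $\chi_S$ be the coordinate projector onto a set $S$ of positions, taken in all $p$ copies. We claim that

$$\|\chi_S|H|^{-1/2}\chi_S\|\le9\sqrt{|S|}.$$

It suffices to consider one copy. The eigenvalues of modulus greater than $1/|S|$ contribute at most $\sqrt{|S|}$. The moduli of the eigenvalues are $\sin(l\theta/2)\ge l/(2h+1)$ for odd $l<2h$, each occurring twice. So the contribution of the remaining ones has trace at most

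$$\frac{4|S|}{2h+1}\sum_{1\le l\le(2h+1)/|S|}\Big(\frac{2h+1}{l}\Big)^{1/2}\le8\sqrt{|S|},$$

which proves the claim. In an eigenbasis of $H$, relation (3) and the arithmetic-geometric mean inequality give $\||H|^{1/4}\Delta|H|^{1/4}\|_F^2\le\eta$. Therefore

$$\|\chi_S\Delta\chi_{S'}\|_F^2\le81\,\eta\sqrt{|S|\,|S'|}.\tag{14}$$

*Step 2: $P_{12}$ contains two Cauchy matrices.* Number the positions on each side by their distance $1,2,\dots$ from the cut. Within one copy, the entry of $P$ between the left position $a$ and the right position $b$ is

$$\frac1{2h+1}\sum_{j=1}^h\big[\cos((a+b-1)j\theta)-(-1)^j\cos((b-a)j\theta)\big].$$

As $h\to\infty$ it tends to $\sin((a+b-1)\pi/2)/(\pi(a+b-1))$. The limit vanishes when $a$ and $b$ have different parity. On each of the two parity classes it equals $1/(\pi(x+y))$, with $x=a-\frac12$ and $y=b-\frac12$, up to signs of rows and columns.

*Step 3: choice of submatrices.* We use the tapered nodes familiar from rational approximation [20]:

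$$t_i=2\pi\sqrt i,\qquad\xi_i=k^3e^{t_k-t_i}\qquad(1\le i\le k).$$

Let $\psi(t)=\log\coth(|t|/2)$, whose integral over $\mathbb R$ is $\pi^2/2$, and put $w_i=\prod_{l\ne i}(\xi_i+\xi_l)/|\xi_i-\xi_l|$. Since $\psi$ is monotone on each side of zero,

$$\log w_i=\sum_{l\ne i}\psi(t_l-t_i)\le\int_0^\infty\psi(t-t_i)\frac{t\,dt}{2\pi^2}\le\frac{t_i}4+O(1).$$

Hence

$$\xi_i^{1/4}w_i=O\big(k^{3/4}e^{\pi\sqrt k/2}\big).\tag{15}$$

For each $i$ and each parity, consider the positions $a$ of that parity with $a-\frac12\in[\xi_i,(1+k^{-2})\xi_i]$. For large $k$ these $2k$ sets are disjoint, and those of index $i$ have at least $\xi_i/(3k^2)$ elements. Choose one left position and one right position from each set, using the same choice in all copies. This selects a submatrix of order $2kp$ of the off-diagonal block. Multiply its rows and columns of index $i$ by $\xi_i^{1/4}$. Denote by $\tilde P$ and $\tilde\Delta$ the matrices obtained in this way from $P$ and $\Delta$.

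By Step 2, the limit of $\tilde P$ is a direct sum of scaled Cauchy matrices $[1/(x_i+y_j)]$, with $x_i,y_i\in[\xi_i,(1+k^{-2})\xi_i]$. The entries of the inverse of such a Cauchy matrix have modulus

$$\frac{(x_i+y_i)(x_j+y_j)}{x_i+y_j}\prod_{l\ne i}\frac{x_i+y_l}{|x_i-x_l|}\prod_{l\ne j}\frac{x_l+y_j}{|y_j-y_l|}.$$

The $t_i$ are at least $\pi/\sqrt k$ apart. Replacing $x_l$ and $y_l$ by $\xi_l$ therefore changes each factor by a ratio $1+O(k^{-3/2})$, and the modulus is $O(\sqrt{\xi_i\xi_j}\,w_iw_j)$. After scaling, (15) shows that the inverse has entries $O(k^{3/2}e^{\pi\sqrt k})$. There are finitely many choices of positions, so we can fix $h$ so large that all of them satisfy

$$\|\tilde P^{-1}\|=O\big(k^{5/2}e^{\pi\sqrt k}\big).$$

*Step 4: comparison.* Suppose that $\operatorname{rank}\Pi_{12}\le(2k-1)p$. Then $\tilde P+\tilde\Delta$ has a null space of dimension at least $p$. For every choice of positions it follows that

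$$\|\tilde\Delta\|_F^2\ge p\,\|\tilde P^{-1}\|^{-2}\ge c'\,p\,k^{-5}e^{-2\pi\sqrt k}.$$

Now choose the positions independently and uniformly. By (14), a pair of sets $S,S'$ of indices $i,j$ contributes at most

$$81\,\eta\sqrt{\xi_i\xi_j}\big/\sqrt{|S|\,|S'|}=O(k^2\eta)$$

to the mean of $\|\tilde\Delta\|_F^2$. There are $4k^2$ pairs, so the mean is $O(k^4\eta)$. This proves the implication.

Finally, the largest $k$ with $ck^{-9}e^{-2\pi\sqrt k}>\delta$ satisfies $2\pi\sqrt k=L-O(\log L)$, which gives the last statement. ■

Theorems 2.1 and 2.2 together establish (1).

## 3 Domain decomposition: the multilevel algorithm

This section applies the block correction at every node of a nested dissection.

A *separator tree* is a rooted tree in which each node has at most two children. Its nodes $\tau$ carry disjoint sets $S_\tau$ that cover the indices, and $a_{ij}\ne0$ is allowed only if $i$ and $j$ belong to the same node or to a node and one of its ancestors. The subdomain $I_\tau$ is the union of the sets in the subtree of $\tau$. Its interface $\Gamma_\tau$ consists of the indices outside $I_\tau$ that are adjacent to it. Put

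$$p_\tau=|\Gamma_\tau|,\qquad f_\tau=\max(1,|S_\tau|+p_\tau),\qquad W_\alpha=\sum_\tau f_\tau^\alpha .$$

The $f_\tau$ are the orders of the frontal matrices. Thus $W_3$ and $W_2$ are the usual bounds for the work and the storage of a multifrontal Cholesky factorization on this tree.

### 3.1 One pass through the tree

ALGORITHM **3.1** *Multilevel block correction*

0. *Select the smallest $s\ge4$ with $200s^2e^{-s^2}W_1\le\varepsilon$.*
1. *For each node $\tau$, children first, Do:*
2. *Let $Z_\tau$ consist of the active vectors of the children and the coordinate vectors of $S_\tau$.*
3. *Assemble $B=Z_\tau^THZ_\tau$ and $E_0=Z_\tau^TH(:,\Gamma_\tau)$.*
4. *Apply Algorithm 2.1 and store the splitting $Q_\tau=[X_-,Y,X_+]$.*
5. *Accept $Z_\tau X_-$, reject $Z_\tau X_+$, and pass $Y^TBY$ and $Y^TE_0$ to the parent.*
6. *EndDo*

The long vectors $Z_\tau$ are never formed. Sibling subdomains are not coupled, and the interface of a child lies in $S_\tau\cup\Gamma_\tau$. Line 3 therefore needs only entries of $H$ and the small matrices passed in Line 5.

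**Theorem 3.1** *Let $H$ be symmetric with $\|H\|\le1$, let a separator tree be given, and let $0<\varepsilon\le1/2$. Algorithm 3.1 produces an orthogonal matrix $Q=[U,U_\perp]$, in factored form, such that*

$$\operatorname{def}_H(U)\le\varepsilon .$$

*With $\Lambda=\log(W_1/\varepsilon)$, the following hold whatever the number of columns of $U$.*

1. *The algorithm takes $O(\Lambda^6W_3)$ operations.*
2. *Up to a signed permutation, $Q$ is a product of $O(\Lambda^4W_2)$ plane rotations. The storage, and the cost of multiplying a vector by $U$ or $U^T$, obey the same bound.*
3. *For every node $\tau$, at least $|I_\tau|-O(\Lambda^2p_\tau)$ columns of $Q$ vanish outside $I_\tau$.*

**Proof.** At any stage, the current reduced matrix is the compression of $H$ onto the vectors that are still active and the coordinates of the unprocessed nodes. Its norm is at most one.

The columns of $Z_\tau$ are supported in $I_\tau$. All other active vectors are supported in subdomains that are neither adjacent to $I_\tau$ nor overlap it. So $Z_\tau$ is coupled only to the $p_\tau$ coordinates of $\Gamma_\tau$, which belong to unprocessed ancestors. The reduced matrix thus has the form (6), and Theorem 2.1 applies. At the root $p_\tau=0$, and no active vector remains. By (7),

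$$\operatorname{def}_H(U)=\sum_\tau\ell_\tau\le200s^2e^{-s^2}\sum_\tau p_\tau\le\varepsilon .$$

We have $\kappa=O(s^4)=O(\Lambda^2)$. Each child of $\tau$ supplies at most $\kappa f_\tau$ vectors, so $Q_\tau$ has order at most $(2\kappa+1)f_\tau$. The eigendecomposition, the QR factorizations and the products at this node cost $O(\kappa^3f_\tau^3)$.

The matrix $Q$ is the product of the $Q_\tau$, each extended by an identity. An orthogonal matrix of order $m$ is a product of at most $m(m-1)/2$ rotations, up to signs. This gives the first two assertions. The third holds because all but at most $\kappa p_\tau$ dimensions of $I_\tau$ are frozen within its subtree. ■

One may prescribe the dimension $N$ instead of the threshold, provided that $\lambda_{N+1}-\lambda_N>4\varepsilon$ in a scaling common to all thresholds. By (4), every threshold in the middle half of this gap returns $N$ vectors, and any other count shows on which side that half lies. Bisection therefore succeeds in $O(\log(1/\varepsilon))$ passes.

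### 3.2 Inner eigenvalues

Let $\sigma_1<\sigma_2$, and choose $\beta$ so that both matrices $H_i=(A-\sigma_iI)/\beta$ have norm at most one.

**Corollary 3.1** *Within the bounds of Theorem 3.1, one can compute an orthogonal matrix $[U_1,U_2,U_3]$ with $\operatorname{def}_{H_1}(U_1)\le\varepsilon$ and $\operatorname{def}_{H_2}([U_1,U_2])\le\varepsilon$. The middle block satisfies*

$$\|AU_2-U_2(U_2^TAU_2)\|_F\le\beta\sqrt{8\varepsilon}.$$

*If both thresholds are at distance at least $\beta\gamma$ from the spectrum, then $U_2U_2^T$ is within $2\sqrt{\varepsilon/\gamma}$ of the spectral projector for $(\sigma_1,\sigma_2)$ in the Frobenius norm.*

**Proof.** At each node, form the cells from the common refinement of the two systems of bands. There are at most $4s+4$ cells. In each one, factor the concatenation of its two correction matrices. This leaves $O(s^4p_\tau)$ active vectors. Assign the frozen vectors to $U_1$, $U_2$ or $U_3$ according to the position of the cell.

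Lemma 2.2 applies to each threshold and gives losses $O(p_\tau s^4e^{-s^2})$, so $s^2=O(\Lambda)$ again suffices. The estimates for $U_2$ follow from Lemma 2.1 and its proof, because $U_2U_2^T$ is the difference of the two computed projectors. ■

### 3.3 Rounding errors

The dense computations need not be exact. Say that they have *accuracy* $\mathbf u$ if the shifts and matrix products have normwise error at most $\mathbf u$, the QR factorizations and eigendecompositions have relative backward error at most $\mathbf u$, and the computed orthogonal factors are within $\mathbf u$ of the exactly orthogonal factors of the perturbed problems.

**Proposition 3.1** *Suppose that $\|H\|\le1/2$. An accuracy $\mathbf u$ with $\log(1/\mathbf u)=O(\Lambda^3)$ suffices for the product of the computed factors to be within $\varepsilon$ of an orthogonal matrix $[U,U_\perp]$ with $\operatorname{def}_H(U)\le2\varepsilon$.*

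**Proof.** Replace each computed orthogonal factor by the exactly orthogonal one. The errors in the eigendecomposition, in $F$, and in the matrices passed to the parent then amount to perturbations of the current reduced matrix, within its block pattern, of norm $n^{O(1)}\mathbf u$. A perturbation $\Delta$ changes any defect by at most $2n\|\Delta\|$. By (7), these changes add over the nodes.

We have $k_j=O(s^3)$ and $\|(D-\mu_iI)^{-1}\|\le e^{s^2}$. The remaining errors therefore replace $G_2^TK=0$ by

$$\|G_2^TK\|\le n^{O(1)}e^{O(s^5)}\mathbf u .$$

The scalar coefficients that express the vectors (11) in terms of the $K_iy$ are divided differences of $q-cg$ and of $g$ at points of $[-1,1]$. Since $|c|\le e^{s^2k_j}$, they are $e^{O(s^5)}$. Hence (12), and the decoupling in the central cells, hold up to errors $n^{O(1)}e^{O(s^5)}\mathbf u$. The bound on $\|M\|_F$ does not involve $G_2$.

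Each loss thus grows by at most $n^{O(1)}e^{O(s^5)}\mathbf u$. Since $s^2=O(\Lambda)$, and both $n$ and the number of nodes are at most $W_1$, the result follows. ■

A polylogarithmic word length is therefore enough. The proofs also hold for complex Hermitian matrices. With the fast kernels of [5, 17], the latter being randomized, $W_3$ can be replaced by $W_\omega$ for any $\omega$ above the exponent of matrix multiplication, at the price of further logarithmic factors.

## 4 Examples

### 4.1 Grids and planar graphs

For a nearest-neighbor matrix on a square or cubic grid in dimension $d$, geometric bisection gives fronts of order $O((n/2^i)^{1-1/d})$ at depth $i$. Hence $W_1=O(n)$, and Theorem 3.1 yields the following.

| Grid | Operations | Storage, or one product with $U$ |
|---|---|---|
| $d=2$ | $O(\Lambda^6n^{3/2})$ | $O(\Lambda^4n\log n)$ |
| $d=3$ | $O(\Lambda^6n^2)$ | $O(\Lambda^4n^{4/3})$ |

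The entries of the matrix are arbitrary. In particular, this covers discretized Schrödinger operators with any potential and any threshold.

**Corollary 4.1** *Let $H$ be a symmetric matrix with a planar graph and $\|H\|\le1$. An orthonormal basis of defect at most $\varepsilon$ can be computed in $\tilde O(n^{3/2})$ operations, as a set of columns of a product of $\tilde O(n)$ plane rotations.*

**Proof.** We need a tree with suitable fronts. By [14], a planar graph with $m$ weighted vertices can be divided, in linear time, into a separator of size $O(\sqrt m)$ and two nonadjacent parts with at most $2/3$ of the weight each. Apply this to the graph on $I_\tau\cup\Gamma_\tau$, with the weight spread uniformly on $I_\tau$ at even depths and on $\Gamma_\tau$ at odd depths. Intersecting the three sets with $I_\tau$ defines $S_\tau$ and the children, empty children being dropped. The depth is $O(\log n)$.

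Let $nx_i^2$ be the sum of $p_\tau^2$ at depth $i$. There are at most $n$ nodes at this depth, so the squared separator sizes sum to $O(n(1+x_i))$. The interface of a child lies in the union of the separator and its own part of $\Gamma_\tau$. Therefore

$$x_{i+1}\le\vartheta_ix_i+O\big(\sqrt{1+x_i}\big),$$

with $\vartheta_i=1$ for even $i$ and $\vartheta_i=\sqrt5/3$ for odd $i$. The $x_i$ are thus bounded. It follows that $W_2=O(n\log n)$, that $f_\tau=O(\sqrt n)$, and that $W_3=O(n^{3/2}\log n)$. ■

### 4.2 Low modes of diffusion operators

For the low modes of an elliptic operator, even the cost of a factorization on the fine grid can be avoided. On a square or cubic grid with $n$ points and zero boundary values, let

$$x^TAx=\sum_{\text{edges }ab}c_{ab}(x_a-x_b)^2,\qquad1\le c_{ab}\le c_{\max}.$$

No regularity of the coefficients is assumed. Put $\beta=4dc_{\max}$, take $\sigma\le\beta$, and suppose that $A$ has $N\ge1$ eigenvalues below $\sigma$. The constants in this section depend on $c_{\max}$.

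We first compress $A$ by filtering a few random vectors and restricting them to boxes. This construction is due to Li and Lin [12], and rests on the randomized range finder [9]. The point to be proved is that polylogarithmically many vectors suffice.

**Theorem 4.1** *Under these assumptions, a randomized algorithm returns, with probability at least $1-1/n$, a factored orthonormal basis of defect at most $\varepsilon$ for $H=(A-\sigma I)/\beta$. Its expected cost is $\tilde O(n+N^{3/2})$ for $d=2$ and $\tilde O(n+N^2)$ for $d=3$.*

**Proof.** Cut the grid into boxes of side $\lceil\sigma^{-1/2}\rceil$, with smaller ones at the boundary. Comparison with the discrete Laplacian shows that $1/\sigma=O(n^{2/d})$ and that there are $O(N^{1/d})$ boxes along each axis. Let

$$\phi(x)=(1+x/\sigma)^{-t},$$

where the integer $t$ is a sufficiently large multiple of $\log(n/\varepsilon)$.

We have $|\phi|\le2^t$ on the Bernstein ellipse of $[0,\beta]$ through $-\sigma/2$. So $\phi$ is approximated on $[0,\beta]$ to within $4^{-t}$ by a polynomial of degree $m=O(t/\sqrt\sigma)$. Let $\chi$ be the restriction to one box, and let $A_*$ be the principal submatrix of $A$ on that box enlarged by $m$ layers. The polynomial takes the same values at $A$ and at $A_*$ in the rows of the box. Hence $\chi\phi(A)$ is within $2\cdot4^{-t}$ of $\chi\phi(A_*)$, extended by zero.

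The matrix $A_*$ dominates the Dirichlet Laplacian of a box of side $O(t/\sqrt\sigma)$. It therefore has $O(t^d)$ eigenvalues below $3\sigma$, and $\phi\le4^{-t}$ at its other eigenvalues. Consequently

$$\chi\phi(A)=M_1+M_2,\qquad\operatorname{rank}M_1\le\rho,\qquad\|M_2\|\le3\cdot4^{-t},$$

where $t\le\rho=O(t^d)$. We may assume that $2\rho\le n$, since otherwise Theorem 3.1 already gives the result.

Draw a Gaussian matrix $\Omega\in\mathbb R^{n\times2\rho}$ and compute $Z=\phi(A)\Omega+\Delta$ with $\|\Delta\|\le4^{-t}$. This requires $2\rho t$ solves with the symmetric diagonally dominant matrix $I+A/\sigma$. By [18], each takes $\tilde O(n)$ expected operations at the required accuracy. Let $Y$ be block diagonal, with an orthonormal basis of the range of $\chi Z$ as its block for each box.

Choose an orthonormal $J\in\mathbb R^{n\times\rho}$ with $M_1=M_1JJ^T$. The matrix $\Omega_1=J^T\Omega$ is Gaussian of size $\rho\times2\rho$, and

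$$\chi Z\,\Omega_1^\dagger J^T=M_1+(M_2\Omega+\chi\Delta)\Omega_1^\dagger J^T .$$

Standard Gaussian estimates [9] give $\|\Omega_1^\dagger\|=O(1)$ and $\|\Omega\|=O(\sqrt n)$, except with probability exponentially small in $\rho$. With probability at least $1-1/n$ these bounds hold for all boxes, and then $\|(I-YY^T)\phi(A)\|=O(n4^{-t})$.

Since $\phi\ge2^{-t}$ on $[0,\sigma]$, it follows that $\|(I-YY^T)P\|=O(n2^{-t})$. Using $Y^TPY$ in (2) gives

$$e(Y^THY)\le e(H)+O(n^22^{-t})\le e(H)+\varepsilon/2 .$$

The matrix $Y^THY$ is formed in $\tilde O(n)$ operations. It is a nearest-neighbor matrix on the grid of $O(N)$ boxes, with blocks of order at most $2\rho$. Algorithm 3.1 with tolerance $\varepsilon/2$ gives a basis $\hat U$ for it in $\tilde O(N^{3(d-1)/d})$ operations, and $U=Y\hat U$ has defect at most $\varepsilon$. ■

In two dimensions, the span of the lowest $n^{2/3}$ modes is thus obtained in nearly linear time, although an explicit dense basis would have $n^{5/3}$ entries.

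## 5 Summary and Conclusion

For symmetric matrices, the size of the correction that a subdomain needs is governed by its interface and by the tolerance. In the worst case, a normalized trace error $\delta$ per interface variable takes asymptotically $\log^2(1/\delta)/(2\pi^2)$ active vectors per interface variable. Newton-type correction vectors with fixed real shifts attain this number. All other vectors can be accepted or rejected at once, and one pass through a separator tree then gives an orthonormal basis of any dimension.

The optimality result concerns a single cut. We do not claim that the logarithmic factors of Theorem 3.1, or the word length of Proposition 3.1, are the best possible. No numerical experiments are reported, and the behavior of the method in standard double precision remains to be studied, as does its extension to pencils with a nondiagonal mass matrix.
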